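# Consistency of Mixture of Autoregressions Estimators via Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mixture of autoregressions (MoAR) models are used to cluster spatially dependent time-series. Nguyen, McLachlan, Ullmann, and Janke showed that the maximum marginal likelihood (MMaL) equations of these models have a consistent root when the data are ergodic or strongly mixing. A short proof of their theorem is given. The log-marginal likelihood is written as a convex function of an enlarged parameter, so that it is bounded above on each cube by its largest value at a corner. The ordinary law of large numbers, at finitely many points, then suffices. The proof uses no uniform law of large numbers, no integrable envelope, and no interchange of a limit in the parameter with an expectation. A separate argument shows that the strict-local maximizer hypothesis of the original theorem can be dropped.

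**Short Title:** Consistency of MoAR Estimators via Convexity

# 1 Introduction

Many imaging experiments record a time-series at every pixel, and the series at nearby pixels are dependent. In Nguyen et al. (2016a), such data are clustered by fitting a mixture of autoregressions (MoAR) model, after which the labels are smoothed by a Markov random field. The mixture is fitted by maximum marginal likelihood (MMaL), which ignores the dependence. Theorem 2 of that article justifies this: for ergodic or strongly mixing data, the MMaL equations have a consistent root. That theorem is our subject; we do not consider the smoothing stage.

The consistency of mixture estimators has a long history, which is surveyed in Redner and Walker (1984) and Chen (2017). We review only the arguments that are closest to ours.

In Nguyen et al. (2016a, Appendix I), the theorem is deduced from a result of Amemiya (1985, Thm. 4.1.2) on extremum estimators. The required uniform convergence is obtained from Andrews (1992), with the help of laws of large numbers from White (2001) and a moment lemma from Atienza et al. (2007). In Nguyen (2026), uniform convergence for normal mixtures is obtained from an integrable envelope of the log-density. The shortest route known to us is the one-sided argument of Wald (1949), as streamlined in Chen (2017, Sec. 2.1). It applies the law of large numbers to suprema of the log-density over small balls, after passing to the limit in their expectations as the balls shrink.

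Unlike these arguments, ours never takes the expectation of a supremum over the parameter. Each weighted component density is the exponential of a quadratic polynomial, and the mixture log-density is convex in the coefficients of these polynomials. To trap a local maximizer inside a sphere, we need only an upper bound for the objective on that sphere. For a convex function, finitely many values provide such a bound.

The ingredients are classical. Trapping a root inside a sphere is the usual device behind results such as Amemiya's. The exponential form of the components is familiar from the EM algorithm (Redner and Walker, 1984). Our Proposition 1 is the easy half of the convexity lemma; see Rockafellar (1970, Thm. 10.8), Andersen and Gill (1982), and Pollard (1991). In Hjort and Pollard (1993), that lemma is applied to *concave* log-likelihoods, a class that excludes the present model. Our contribution is to observe that a mixture log-likelihood can be handled through its *convex* extension, for which the easy half is enough. We have not seen consistency for mixtures proved in this way.

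In Section 2, we define the model, prove two short propositions, and state the theorems. In Section 3, we compare the proof with the earlier ones, and Section 4 concludes. The theorems are proved in the Appendices.

# 2 Mixture of Autoregressions Models

Fix a number of components $g$, an order $p$, and a series length $m>p$. For $\boldsymbol y\in\mathbb R^m$ and $t>p$, write $\boldsymbol y_{(t)}=(1,y_{t-1},\dots,y_{t-p})^T$. For $\boldsymbol\xi=(\boldsymbol\beta,\sigma^2)\in\mathbb R^{p+1}\times(0,\infty)$, let

$$k(\boldsymbol y;\boldsymbol\xi)=(2\pi\sigma^2)^{-(m-p)/2}\exp\left[-\frac1{2\sigma^2}\sum_{t=p+1}^m\left(y_t-\boldsymbol y_{(t)}^T\boldsymbol\beta\right)^2\right].\tag{1}$$

The MoAR density is

$$f(\boldsymbol y;\boldsymbol\theta)=\sum_{i=1}^g\pi_i\,k(\boldsymbol y;\boldsymbol\xi_i),\tag{2}$$

where the weights $\pi_i$ are positive and sum to one. The parameter $\boldsymbol\theta$ consists of $\pi_1,\dots,\pi_{g-1}$ and $\boldsymbol\xi_1,\dots,\boldsymbol\xi_g$, and its possible values form an open set $\Theta$.

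As in Nguyen et al. (2016a), the first $p$ coordinates are held fixed, and (1) and (2) are densities in the other $m-p$. Under (1), these coordinates are an invertible affine function of independent normal innovations. Thus (1) is a nonsingular normal density, and a vector with density (2) has finite second moments.

## 2.1 Maximum Marginal Likelihood Estimation

Let $\boldsymbol Y_1,\boldsymbol Y_2,\dots$ be identically distributed (ID) random vectors in $\mathbb R^m$. The log-marginal likelihood and its population version are

$$\ell_n(\boldsymbol\theta)=\sum_{s=1}^n\log f(\boldsymbol Y_s;\boldsymbol\theta)\qquad\text{and}\qquad L(\boldsymbol\theta)=\mathbb E\log f(\boldsymbol Y_1;\boldsymbol\theta).$$

The function $\ell_n$ is smooth on $\Theta$. Let $\Theta_n$ be the set of roots of $\nabla\ell_n=\boldsymbol 0$. When there are none, put $\Theta_n=\{\bar{\boldsymbol\theta}\}$ for a fixed $\bar{\boldsymbol\theta}\in\Theta$.

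## 2.2 Convex Functions

The following fact is standard (Boyd and Vandenberghe, 2004, Sec. 3.1); the convexity is Hölder's inequality.

**Fact 1.** *The function $\log\sum_{i=1}^g e^{z_i}$ is convex on $\mathbb R^g$, and lies between $\max_i z_i$ and $\max_i z_i+\log g$.*

**Proposition 1.** *Let $D_n$ be random convex functions on $\mathbb R^d$, such that $D_n(\boldsymbol a)$ converges in probability to a finite constant $D(\boldsymbol a)$ for each $\boldsymbol a$. If $D<0$ on a compact set $K$, then $D_n<0$ throughout $K$, with probability tending to one.*

*Proof.* Fix $\boldsymbol a\in K$. Choose $\delta\in(0,1)$ so small that $(1-\delta)D(\boldsymbol a)+\delta D(\boldsymbol a+\boldsymbol v)<0$ for all $\boldsymbol v\in\{-1,1\}^d$. Every point $\boldsymbol b$ of the cube $\boldsymbol a+(-\delta,\delta)^d$ is a convex combination of the corners $\boldsymbol a+\delta\boldsymbol v$, so

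$$D_n(\boldsymbol b)\le\max_{\boldsymbol v}D_n(\boldsymbol a+\delta\boldsymbol v)\le\max_{\boldsymbol v}\left[(1-\delta)D_n(\boldsymbol a)+\delta D_n(\boldsymbol a+\boldsymbol v)\right].$$

The right-hand side does not involve $\boldsymbol b$, and converges in probability to a negative number. Finitely many such cubes cover $K$. $\square$

## 2.3 Convex Representation for MoAR Models

Let $\boldsymbol x(\boldsymbol y)$ be the vector of all monomials in $\boldsymbol y$ of degree at most two, including the constant $1$. For arbitrary coefficient vectors $\boldsymbol a_1,\dots,\boldsymbol a_g$, stacked as $\boldsymbol a\in\mathbb R^d$, define

$$h(\boldsymbol y;\boldsymbol a)=\log\sum_{i=1}^g\exp\left[\boldsymbol a_i^T\boldsymbol x(\boldsymbol y)\right].\tag{3}$$

**Proposition 2.** *The function $h$ is convex in $\boldsymbol a$, and $h(\boldsymbol Y;\boldsymbol a)$ is integrable whenever $\mathbb E\|\boldsymbol Y\|^2<\infty$. Further, there is a continuous map $\boldsymbol\eta:\Theta\to\mathbb R^d$ such that $\log f(\boldsymbol y;\boldsymbol\theta)=h(\boldsymbol y;\boldsymbol\eta(\boldsymbol\theta))$.*

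*Proof.* The first sentence follows from Fact 1, since each $\boldsymbol a_i^T\boldsymbol x(\boldsymbol Y)$ is linear in $\boldsymbol a$ and integrable. By (1), $\log[\pi_ik(\boldsymbol y;\boldsymbol\xi_i)]$ is a quadratic polynomial in $\boldsymbol y$ whose coefficients are continuous in $\boldsymbol\theta$. Take these coefficients as the $i$th block of $\boldsymbol\eta(\boldsymbol\theta)$. $\square$

## 2.4 Statistical Inference

Following White (2001, Ch. 3), we understand ergodicity to include stationarity. The sequence $\boldsymbol Y_s$ is strongly mixing, or $\alpha$-mixing, if

$$\alpha(j)=\sup|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|\to0\quad\text{as }j\to\infty,$$

where the supremum is over all $s$, all $E\in\sigma(\boldsymbol Y_1,\dots,\boldsymbol Y_s)$, and all $F\in\sigma(\boldsymbol Y_{s+j},\boldsymbol Y_{s+j+1},\dots)$. In this case we assume neither stationarity nor any rate for $\alpha(j)$.

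**Theorem 1.** *Suppose that $\boldsymbol Y_1,\boldsymbol Y_2,\dots$ are ID and either ergodic or $\alpha$-mixing, with $\mathbb E\|\boldsymbol Y_1\|^2<\infty$. If $\boldsymbol\theta_0\in\Theta$ is a strict-local maximizer of $L$, then for every $\epsilon>0$,*

$$\lim_{n\to\infty}\mathbb P\left[\inf_{\boldsymbol\theta\in\Theta_n}\|\boldsymbol\theta-\boldsymbol\theta_0\|^2>\epsilon\right]=0.\tag{4}$$

We prove Theorem 1 in Appendix I, where the root is obtained as a local maximizer of $\ell_n$. Theorem 2 of Nguyen et al. (2016a) is the case in which $\boldsymbol Y_1$ has density $f(\cdot;\boldsymbol\theta_0)$, since the moment condition is then automatic.

The hypothesis on $\boldsymbol\theta_0$ fails when, for example, two components coincide. Under a correctly specified model, it is not needed.

**Theorem 2.** *Suppose that $\boldsymbol Y_1,\boldsymbol Y_2,\dots$ are ID and either ergodic or $\alpha$-mixing, with density $f(\cdot;\boldsymbol\theta_0)$ for an arbitrary $\boldsymbol\theta_0\in\Theta$. Then (4) holds for every $\epsilon>0$.*

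This supplement is proved in Appendix II, and plays no part in the proof of Theorem 1. Here we do not claim that the root is a local maximizer.

# 3 Discussion

The proof of Theorem 1 consists of Propositions 1 and 2, the scalar law of large numbers, and the vanishing of a gradient at an interior maximum. The results of Amemiya (1985), Andrews (1992), and Atienza et al. (2007) are not used. Neither is condition (B3) of Nguyen et al. (2016a), which bounds $|\log f|$ over compact parameter sets. That condition needs care: no constant bound is possible, because $\log f(\boldsymbol y;\boldsymbol\theta)\to-\infty$ as $|y_m|\to\infty$, and so an integrable envelope has to be supplied.

Wald's argument shares with ours a finite cover and the scalar law of large numbers. Before using them, it must show that the suprema of $\log f$ over small balls are measurable, that their positive parts are integrable, and that their expectations decrease to $L$ as the balls shrink. The displayed inequality in Proposition 1 replaces all three steps. We do not even need to establish that $L$ is continuous.

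The saving comes from leaving the model. The corners of the cubes generally lie off the curved surface $\boldsymbol\eta(\Theta)$, at points where $e^h$ is not a density. This is harmless, since only the integrability of $h(\boldsymbol Y_1;\boldsymbol a)$ matters. The cost is that the argument relies on the exponential form of the components, whereas Wald's does not.

# 4 Conclusions

We have derived the consistency theorem for MMaL estimation of MoAR models from a single convexity inequality. Dependence enters only through the scalar law of large numbers, so the proof applies to any sampling scheme that obeys this law.

The argument carries over to finite mixtures of exponential families with smooth parameterizations and integrable sufficient statistics. It also proves the pseudolikelihood result of Nguyen et al. (2016b, Thm. 2), whose objective is a sum, over time points, of functions of the form (3).

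# Appendices

## I. Proof of Theorem 1

We use the following known law of large numbers. In the ergodic case it is Birkhoff's theorem (see White, 2001, Ch. 3). The mixing case is covered by Andrews (1988) and Hansen (2019); we include a proof to show that no rate is required.

**Lemma 1.** *Let $\boldsymbol Y_1,\boldsymbol Y_2,\dots$ be ID and either ergodic or $\alpha$-mixing. If $u$ is a Borel function with $\mathbb E|u(\boldsymbol Y_1)|<\infty$, then $\bar u_n=n^{-1}\sum_{s=1}^nu(\boldsymbol Y_s)$ converges in probability to $\mathbb Eu(\boldsymbol Y_1)$.*

*Proof in the mixing case.* If $u$ is an indicator, the definition of $\alpha$ gives $\operatorname{var}\bar u_n\le n^{-1}[1+2\sum_{j=1}^n\alpha(j)]\to0$. By linearity, $\mathbb E|\bar u_n-\mathbb Eu(\boldsymbol Y_1)|\to0$ for simple $u$. For general $u$ and any simple $u'$, the ID assumption then gives

$$\limsup_{n\to\infty}\mathbb E|\bar u_n-\mathbb Eu(\boldsymbol Y_1)|\le2\,\mathbb E|u(\boldsymbol Y_1)-u'(\boldsymbol Y_1)|,$$

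and the right-hand side can be made arbitrarily small. $\square$

*Proof of Theorem 1.* Choose a closed ball $B\subset\Theta$, with center $\boldsymbol\theta_0$ and positive radius at most $\sqrt\epsilon$, such that $L<L(\boldsymbol\theta_0)$ on its boundary sphere $S$. Put

$$D_n(\boldsymbol a)=\frac1n\sum_{s=1}^n\left[h(\boldsymbol Y_s;\boldsymbol a)-\log f(\boldsymbol Y_s;\boldsymbol\theta_0)\right].$$

By Proposition 2 and Lemma 1, $D_n$ is convex, and $D_n(\boldsymbol a)$ converges in probability to the finite number $D(\boldsymbol a)=\mathbb Eh(\boldsymbol Y_1;\boldsymbol a)-L(\boldsymbol\theta_0)$ for each $\boldsymbol a$. Since $D(\boldsymbol\eta(\boldsymbol\theta))=L(\boldsymbol\theta)-L(\boldsymbol\theta_0)$, we have $D<0$ on the compact set $K=\boldsymbol\eta(S)$. By Proposition 1, with probability tending to one,

$$\ell_n(\boldsymbol\theta)-\ell_n(\boldsymbol\theta_0)=nD_n(\boldsymbol\eta(\boldsymbol\theta))<0\quad\text{for all }\boldsymbol\theta\in S.$$

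When this holds, the maximum of $\ell_n$ over $B$ is attained at an interior point. That point belongs to $\Theta_n$ and is within $\sqrt\epsilon$ of $\boldsymbol\theta_0$, which proves (4). $\square$

*Remark.* The event in (4) is measurable. Indeed, a compact subset of $\Theta$ contains a root exactly when $\|\nabla\ell_n\|$ has infimum zero over a fixed countable dense subset of it, and every open subset of $\Theta$ is a countable union of compact sets.

## II. Proof of Theorem 2

We tie coinciding components together, apply the preceding proof, and then untie them. The last step uses the observation of Fukumizu et al. (2002) that splitting a component preserves critical points. We also require the following result of Yakowitz and Spragins (1968).

**Lemma 2.** *Any finite collection of distinct nonsingular multivariate normal densities is linearly independent.*

*Proof of Theorem 2.* Let $N$ be the subspace of vectors $\boldsymbol b\in\mathbb R^{p+1}$ such that $\boldsymbol y_{(t)}^T\boldsymbol b=0$ for all $t=p+1,\dots,m$ and all values of $y_{p+1},\dots,y_m$. (It is trivial when $m>2p$.) The density (1) determines the conditional mean and variance of each coordinate given the earlier ones. Hence $k(\cdot;\boldsymbol\xi)=k(\cdot;\boldsymbol\xi')$ if and only if $\boldsymbol\xi-\boldsymbol\xi'\in N\times\{0\}$.

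Write $\pi_{0i}$ and $\boldsymbol\xi_{0i}$ for the weights and component parameters under $\boldsymbol\theta_0$. Partition $\{1,\dots,g\}$ into groups $I_1,\dots,I_J$, placing two indices together when their component densities agree under $\boldsymbol\theta_0$. Let $A$ be the affine space of parameters of the form

$$\pi_i=(1+c_j)\pi_{0i},\qquad\boldsymbol\xi_i=\boldsymbol\xi_{0i}+\boldsymbol w_j\qquad(i\in I_j),$$

where $c_j\in\mathbb R$, $\boldsymbol w_j\in N^\perp\times\mathbb R$, and $\sum_i\pi_i=1$. For $\boldsymbol\theta\in A\cap\Theta$, the components in $I_j$ share one density, which we call $k_j^{\boldsymbol\theta}$.

We first show that $\boldsymbol\theta_0$ is a strict-local maximizer of $L$ within $A$. For $\boldsymbol\theta\in A$ near $\boldsymbol\theta_0$, continuity gives $k_l^{\boldsymbol\theta}\ne k_j^{\boldsymbol\theta_0}$ whenever $l\ne j$. If also $f(\cdot;\boldsymbol\theta)=f(\cdot;\boldsymbol\theta_0)$, then Lemma 2 forces $k_j^{\boldsymbol\theta}=k_j^{\boldsymbol\theta_0}$, with the same total weight, for every $j$. This means that $\boldsymbol w_j=\boldsymbol 0$ and $c_j=0$. Thus, for every nearby $\boldsymbol\theta\ne\boldsymbol\theta_0$ in $A$, the two densities differ, and the strict form of Jensen's inequality gives

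$$L(\boldsymbol\theta)-L(\boldsymbol\theta_0)<\log\mathbb E\,\frac{f(\boldsymbol Y_1;\boldsymbol\theta)}{f(\boldsymbol Y_1;\boldsymbol\theta_0)}=0.$$

Now repeat the proof of Theorem 1 with $B\cap A$ and $S\cap A$ in place of $B$ and $S$. With probability tending to one, we obtain $\hat{\boldsymbol\theta}\in A\cap\Theta$, within $\sqrt\epsilon$ of $\boldsymbol\theta_0$, at which all derivatives of $\ell_n$ along $A$ vanish.

It remains to show that the full gradient vanishes there. Holding $\hat{\boldsymbol\theta}$ fixed, put $R(\boldsymbol\xi)=\sum_{s=1}^nk(\boldsymbol Y_s;\boldsymbol\xi)/f(\boldsymbol Y_s;\hat{\boldsymbol\theta})$. The differential of $\ell_n$ at $\hat{\boldsymbol\theta}$ is

$$\mathrm d\ell_n=\sum_{i=1}^gR(\hat{\boldsymbol\xi}_i)\,\mathrm d\pi_i+\sum_{i=1}^g\hat\pi_i\nabla R(\hat{\boldsymbol\xi}_i)^T\mathrm d\boldsymbol\xi_i,\qquad\text{where }\sum_{i=1}^g\mathrm d\pi_i=0.\tag{5}$$

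The function $R$ is invariant under translations by $N\times\{0\}$. Therefore $R(\hat{\boldsymbol\xi}_i)$ and $\nabla R(\hat{\boldsymbol\xi}_i)$ take common values $R_j$ and $\boldsymbol G_j$ for $i\in I_j$, and $\boldsymbol G_j\in N^\perp\times\mathbb R$. Varying $\boldsymbol w_j$ in the direction $\boldsymbol G_j$ gives $\|\boldsymbol G_j\|^2\sum_{i\in I_j}\hat\pi_i=0$, so $\boldsymbol G_j=\boldsymbol 0$. Moving weight between groups, within $A$, gives $R_1=\dots=R_J$. Hence (5) vanishes in every direction, and $\hat{\boldsymbol\theta}\in\Theta_n$. $\square$
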